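# Noisy Public Records Remove the Ambient Dimension from Private Manifold Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private manifold denoising uses a sensitive reference sample to correct noisy public observations. Existing guarantees need a reference sample that grows with the ambient dimension $D$, and they extract no information from the public observations. We show that these observations can pay the entire cost of dimension. Suppose both samples come from one unknown $d$-dimensional $C^2$ manifold, and the public records carry Gaussian noise of known level. For every $\eta\in(0,1]$, a polynomial-time $\varepsilon$-differentially private procedure reconstructs the manifold to accuracy $O(\alpha)$ from $\alpha^{-d/2-\eta}/\varepsilon$ private records and $D\alpha^{-C_d/\eta}$ public records. The private sample size is free of $D$, and its exponent is arbitrarily close to the non-private optimum. Neither sample can achieve this alone. The trade-off is tight up to constants: with $D\alpha^{-\beta}$ public records, the optimal private exponent is $d/2+\Theta(1/\beta)$, under both pure and approximate privacy. The main tool is a semidefinite program that inverts a random projection of the manifold using only its low-order moments.

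*Keywords:* Differential privacy, Manifold estimation, Public data, Method of moments, Sum of squares

## 1 Introduction

High-dimensional measurements often have few degrees of freedom. When they lie near a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, the number of accurate observations needed to recover $\mathcal M$ depends on $d$ and not on $D$. This is the main statistical reason to model data by a manifold.

Differential privacy (DP; Dwork et al., 2006) takes this benefit away. A point of $\mathcal M$ has $D$ coordinates, and publishing them accurately can expose the records from which they were computed.

Wu, Sun and Yao (2026) introduced a setting in which an accurate private cohort is used to correct noisy public queries. Their Theorem 2.3 reaches accuracy $\alpha$ under $\mu$-Gaussian DP once $n\gtrsim\sqrt D\,\alpha^{-(d+1)/2}/\mu$. Their shared Gaussian field keeps the privacy noise from growing with the number of queries. In many applications, however, the public observations come from the same population as the cohort. More of them might then make the problem easier.

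**Learning geometry from clean and from noisy samples.** Without noise or privacy, Hausdorff accuracy $\alpha$ takes on the order of $\alpha^{-d/2}\log(1/\alpha)$ observations (Genovese et al., 2012; Kim and Zhou, 2015). Under Gaussian noise of fixed variance, the best error decays only logarithmically in the sample size (Genovese et al., 2012).

Noisy samples still determine low-order moments. For finite mixtures, Daras et al. (2025) show that they can supply the dimension reduction for a small clean sample. Diakonikolas and Kane (2020) use moments of order $2r$ to confine $N$ atoms to a cover whose logarithmic size is roughly $N^{1/r}$. Their algorithm enumerates this cover. Their result is the closest precedent for our method.

**Private estimation with and without public data.** Aamari and Knop (2024) obtain locally private manifold estimators, with sample size growing in $D$. Even for linear subspaces, dimension-free private estimation requires very strong spectral gaps (Singhal and Steinke, 2021; Tsfadia, 2024). Public data can supply a cover, a preconditioner or a subspace (Alon et al., 2019; Bie et al., 2022; Zhou et al., 2021). Beimel et al. (2020) construct tasks that a small curator and locally randomized users can solve only together. For standard mean estimation and convex optimization, by contrast, simple baselines that do not exploit the public–private split are essentially optimal (Lowy et al., 2024; Ullah et al., 2024).

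A public subspace is not enough for manifolds. A $C^2$ manifold can have order $\alpha^{-d/2}$ bumps of height $3\alpha$ in orthogonal directions, so any subspace that approximates it within $\alpha$ has dimension of that order. This leads to the question we answer:

*Can public records that are too noisy to locate the manifold bring the private sample size back to its non-private level?*

**Model and setup.** Let $\mathcal P_D$ be the class of laws $P$ with density in $[f_{\min},f_{\max}]$ on a compact $d$-dimensional $C^2$ submanifold $\mathcal M\subset B(0,1)\subset\mathbb R^D$, without boundary and with reach at least $\tau$. We observe two independent samples,
$$
\text{private: } y_i=x_i+\epsilon_i\quad(i\le n),\qquad\qquad \text{public: } z_j=x_j'+\nu g_j\quad(j\le m).
$$
The latent points $x_i,x'_j$ are i.i.d. from $P$, and the $g_j$ are independent $N(0,I_D)$ vectors. As in Wu et al. (2026), the reference errors are arbitrary subject to $\|\epsilon_i\|\le\sigma$. They are fixed before the mechanism draws its randomness. The sampling model for the public records is our additional assumption. The parameters $d,\tau,f_{\min},f_{\max},\nu$ are known.

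A mechanism is $(\varepsilon,\delta)$-DP if, for every public sample, replacing one private record changes the probability $p$ of any output event to at most $e^\varepsilon p+\delta$. We write $\varepsilon$-DP when $\delta=0$. The goal is to estimate $\mathcal M$ and the projection $z^\star=\pi_{\mathcal M}(z)$ of every nearby query $z$.

**Our contributions.**

(i) *A decoder learned from noisy data.* We construct a linear sketch of dimension $\alpha^{-\eta}$ and a stable polynomial-time decoder that inverts it on $\mathcal M$ to accuracy $O(\alpha)$. Both use only the public sample (Theorem 2.1).

(ii) *Dimension-free private denoising.* Under pure DP, $\alpha^{-d/2-\eta}/\varepsilon$ private records suffice to reconstruct $\mathcal M$ and to correct all nearby queries at once (Theorem 3.1).

(iii) *A tight trade-off.* With $D\alpha^{-\beta}$ public records and $\varepsilon=1$, the optimal private sample size lies between $\alpha^{-d/2-c/\beta}$ and $\alpha^{-d/2-C_d/\beta}$ (Corollary 4.3).

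Sections 2–4 present these results in order, and Section 5 discusses their limitations. All proofs are in the Supplementary Appendix.

**Notation.** We write $B(x,t)$ for a closed ball, $d_H$ for Hausdorff distance, and $\Pi_x$ for the projector onto $T_x\mathcal M$. Constants $C_d,c_d$ depend only on $d$. Unless stated otherwise, constants $C,c,\alpha_0$ may also depend on $\tau,f_{\min},f_{\max}$ and on the fixed numbers $c_0,\eta,\beta$ introduced below. No constant depends on $D$. The notation $o(1)$ refers to $\alpha\to0$.

## 2 Decoding from public moments

This section needs no smoothness. Let $P$ have support $\mathcal S\subset B(0,1)$ and satisfy
$$
P(B(x,t))\ge c_0t^d\qquad(x\in\mathcal S,\ 0<t\le1).\tag{1}
$$
Every $P\in\mathcal P_D$ satisfies (1).

Random projections nearly preserve distances on a manifold (Baraniuk and Wakin, 2009). The usual way to invert one is to search the manifold, which is unknown here. We search instead over linear functionals whose moments are dominated by the public moments.

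Fix $\eta\in(0,1]$. Define the constants
$$
p_1=(d+1)^2,\quad p_2=4(2p_1+d+6),\quad s=\Big\lceil\frac{dp_2+2}{\eta}\Big\rceil,\quad r=8s,\quad T=\Big\lceil\log_2\frac{p_1}{\eta}\Big\rceil,
$$
and the scales
$$
K=\lceil\alpha^{-\eta}\rceil,\quad k_0=\lfloor\alpha^{-p_1}\rfloor,\quad k_i=K\vee\lceil k_0^{2^{-i}}\rceil,\quad \zeta=\alpha^{2sp_2},\quad \Lambda=\alpha^{-d}/c_0 .
$$
Then $k_{i-1}\le k_i^2$ and $k_T=K$. If $D<k_0$, append zero coordinates to the latent points and simulated noise coordinates to the public records. Delete these coordinates from the output.

For $\xi\in\mathbb R^{k_0}$ let $\psi(\xi)=(1,\xi)^{\otimes r}$. A linear functional $L$ on polynomials in $\xi$ of degree at most $2r$ has moment matrix $M(L)=L(\psi\psi^\top)$.

> **Algorithm 1: Public-Sketch-and-Decoder**
>
> 1. Let $U\in\mathbb R^{D\times k_0}$ contain the top $k_0$ orthonormal eigenvectors of $\sum z_jz_j^\top$, computed on the first half of the public sample.
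> 2. Form $\widehat M$ by replacing each monomial $\prod_l\xi_l^{n_l}$ in $\psi\psi^\top$ by the average of $\prod_l\nu^{n_l}\mathrm{He}_{n_l}((U^\top z_j)_l/\nu)$ over the second half. Here $\mathrm{He}_n$ is the monic Hermite polynomial.
> 3. Draw independent matrices $G_i\in\mathbb R^{k_i\times k_{i-1}}$ with i.i.d. $N(0,1/k_i)$ entries. Put $\Gamma=G_T\cdots G_1$ and $\Phi=\Gamma U^\top$.
> 4. Given $w\in\mathbb R^K$, let $L_w$ minimize $L(\|\Gamma\xi-w\|^{2r})$, within additive error $\alpha^{2r}$, over
> $$\mathcal F=\{L:\ L(1)=1,\ \ 0\preceq M(L)\preceq\Lambda(\widehat M+2\zeta I)\}.$$
> Set $\mathrm{Dec}(w)=U\,L_w(\xi)$, or $0$ if no feasible point is found.

**Theorem 2.1.** *Assume (1). Let $\alpha\le\alpha_0$, $\nu\le1/\alpha$ and $m\ge D\alpha^{-C_d/\eta}$. With probability at least $1-\alpha/4$,*
$$
\|\mathrm{Dec}(w)-x\|\le C\big(\|w-\Phi x\|+\alpha\big)\qquad\text{for all }x\in\mathcal S,\ w\in\mathbb R^K.\tag{2}
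$$
*Every vector $v$ that is independent of $G_1,\dots,G_T$ satisfies*
$$
\mathbb P\big(\|\Phi v\|>2^T\|v\|\big)\le Te^{-K/2}.\tag{3}
$$
*For fixed $d$ and $\eta$, the algorithm runs in polynomial time.*

Thus public records with noise of constant size in each coordinate suffice to recover any point of $\mathcal S$, to accuracy $O(\alpha)$, from $\alpha^{-\eta}$ linear measurements.

**Remark 2.1.** The starting point is the dimension count of Diakonikolas and Kane (2020). A set of $N$ points satisfies many equations of degree $r$ once the dimension is much larger than $N^{1/r}$. A continuous support satisfies such equations only approximately, and an equation of degree $r$ is informative at scale $\alpha$ only if it holds to precision $\alpha^r$. A net that fine has about $\alpha^{-dr}$ points, which erases the gain.

We use instead polynomials that vanish to order $s$ on a net whose resolution does not depend on $r$, in the spirit of the method of multiplicities (Dvir et al., 2013). In dimension $k$ this costs about $k^s$ conditions per point, so we reduce the dimension in stages, from $k$ to $\sqrt k$. Every inequality in the argument holds for positive functionals (Lasserre, 2001; Barak et al., 2014). This is why one semidefinite program can replace enumeration.

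## 3 Private reconstruction and denoising

By Theorem 2.1, the curator needs to release only $K$ numbers to describe a point of $\mathcal M$. We use this twice: first to place coarse anchors near $\mathcal M$, and then to move them to within $O(\alpha)$ of it. The private tools are standard. They are noisy histograms on shifted grids (Chan, 1998; Cormode et al., 2012), subsample-and-aggregate (Nissim et al., 2007), and the exponential mechanism (McSherry and Talwar, 2007).

Let $h=\sqrt\alpha$. Given a finite set $A$, choose a maximal $h$-separated subset by a fixed rule. Let $E(A)$ be the affine plane through the mean of this subset, spanned by its top $d$ principal directions. Let $\mathrm{Proj}(z;A)$ be the projection of $z$ onto $E(A)$, with $\mathrm{Proj}(z;\emptyset)=z$. This is the hard correction of Wu et al. (2026) with uniform weights on a net. The constants $J$ and $\kappa$ below are fixed in Appendix C.

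> **Algorithm 2: Public-Assisted-Denoiser**
>
> Keep the first $\lceil\alpha^{-d/2-\eta}/\varepsilon\rceil$ private records. Run Algorithm 1 twice, with exponent $\eta/(3d+4)$ and independent Gaussian matrices. This gives $(\Phi,\mathrm{Dec})$ and $(\Phi',\mathrm{Dec}')$, with $K=\lceil\alpha^{-\eta/(3d+4)}\rceil$.
>
> 1. *Anchors.* Take the grid of side $\ell=h/K$ in $\mathbb R^K$ and its shifts by $\frac{l\ell}{K+1}(1,\dots,1)$, $0\le l\le K$. For each cube meeting $[-K,K]^K$, count the sketches $\Phi y_i$ in it and add Laplace noise of scale $4(K+1)/\varepsilon$. Apply $\mathrm{Dec}$ to the centres of the cubes whose noisy count is at least $2K^3/\varepsilon$. Let $\mathcal C$ be a maximal $h/2$-separated subset of the results.
> 2. *Block estimates.* Split the records by index into $B=\lceil K^2/\varepsilon\rceil$ equal blocks, dropping any remainder. Assign each record to the anchors within distance $10h$, keeping the first $J$ if there are more. Put $\hat x_{c,b}=\mathrm{Proj}(c;A_{c,b})$, where $A_{c,b}$ contains the records of block $b$ assigned to $c\in\mathcal C$.
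> 3. *Private medians.* For each anchor $c$ and each of the $K$ coordinates, round that coordinate of $\Phi'\hat x_{c,b}$ to the nearest $v_b\in(\alpha/K)\mathbb Z\cap[-K,K]$. Draw a value $t$ from this grid with probability proportional to $\exp\{\varepsilon u(t)/(8JK)\}$, where $u(t)=\min(|\{b:v_b\le t\}|,|\{b:v_b\ge t\}|)$. Collect the draws in $w_c\in\mathbb R^K$.
> 4. *Release* $\widehat A=\{\mathrm{Dec}'(w_c):c\in\mathcal C\}$.

For $a\in\widehat A$ put $\widehat A_a=\widehat A\cap B(a,\kappa h)$. Let $a(z)$ be a point of $\widehat A$ nearest to $z$. The denoiser and the reconstruction are
$$
\hat\pi(z)=\mathrm{Proj}\big(z;\widehat A_{a(z)}\big),\qquad \widehat{\mathcal M}=\bigcup_{a\in\widehat A}E(\widehat A_a)\cap B(a,2h).
$$

**Theorem 3.1.** *Fix $\eta\in(0,1]$. Let $\alpha\le\alpha_0$, $\sigma\le\alpha$, $\nu\le1/\alpha$ and $\varepsilon\in[\alpha,1]$. Suppose that*
$$
n\ge\frac{\alpha^{-d/2-\eta}}{\varepsilon},\qquad m\ge D\,\alpha^{-C_d/\eta}.
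$$
*Algorithm 2 is $\varepsilon$-DP and, for fixed $d$ and $\eta$, runs in expected polynomial time. For every $P\in\mathcal P_D$, with probability at least $1-\alpha$,*
$$
d_H(\widehat{\mathcal M},\mathcal M)\le C\alpha,\qquad \|\hat\pi(z)-z^\star\|\le C\big(\alpha+\sqrt\alpha\,\|z-z^\star\|\big)
$$
*simultaneously for all $z$ with $\operatorname{dist}(z,\mathcal M)\le\tau/2$.*

For queries within $O(\sqrt\alpha)$ of $\mathcal M$, the regime of Wu et al. (2026), the error is $O(\alpha)$. Compared with their bound, the private sample size loses the factor $\sqrt D$, and the exponent falls from $(d+1)/2$ to $d/2+\eta$. The guarantee also becomes pure DP.

**Remark 3.1.** The bound is uniform in $z$. It therefore covers adaptively chosen queries, as well as any of the public records that lie within $\tau/2$ of $\mathcal M$. Someone holding a sensitive query can compute $\hat\pi(z)$ from $\widehat A$ without disclosing $z$.

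## 4 Limits of public data

Throughout this section, $\tau$ and $f_{\min}$ are small enough and $f_{\max}$ is large enough, in terms of $d$, for $\mathcal P_D$ to contain the examples of Appendix D. We take $\sigma=0$.

The lower bounds concern a weak task. Call a mechanism *$\alpha$-accurate* if, for every $P\in\mathcal P_D$ with $\operatorname{dist}(0,\mathcal M)\le\sqrt\alpha$, it outputs with probability at least $3/4$ a point within $\alpha$ of $\mathcal M\cap B(0,2\sqrt\alpha)$. An estimate of $\pi_{\mathcal M}(0)$ with error $\alpha$ is such a point. So is the point nearest to $0$ of a set within Hausdorff distance $\alpha$ of $\mathcal M$.

**Theorem 4.1.** *Fix $\beta\ge1$. Let $\alpha\le\alpha_0$, $\nu\ge\alpha^{1/8}$, $D\ge\alpha^{-1/(200\beta)}$ and $m\le\alpha^{-\beta}$. Every $\alpha$-accurate $(1,\delta)$-DP mechanism with $n\delta\le1$ has*
$$
n\ge\alpha^{-d/2-1/(4000\beta)}.
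$$

Thus no public sample of size polynomial in $1/\alpha$ removes the cost of privacy completely. In particular, none suffices alone. The proof places one bump in a random direction and slightly reweights a fixed part of the manifold to cancel the bump's low-order moments.

The next result shows that one of the two samples has to pay for $D$.

**Proposition 4.2.** *Let $\alpha\le\alpha_0$ and $D\ge C_d$.*

*(i) Every $\alpha$-accurate $\varepsilon$-DP mechanism has $\varepsilon n+m\alpha^2/\nu^2\ge c_dD\alpha^{-d/2}$.*

*(ii) If $m=0$ and $\delta\le D^{-1/2}$, every $\alpha$-accurate $(1,\delta)$-DP mechanism has $n\ge c_dD^{1/11}\alpha^{-d/2}$.*

By (i), the linear dependence of $m$ on $D$ in Theorem 3.1 is necessary. We have not optimized the exponent in (ii).

Now fix $\nu>0$. Let $n^*(\alpha,\beta)$ be the least $n$ such that, in every dimension $D$, some $1$-DP mechanism with $\lfloor D\alpha^{-\beta}\rfloor$ public records attains Hausdorff error $\alpha$ with probability at least $3/4$ throughout $\mathcal P_D$.

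**Corollary 4.3.** *There is an absolute constant $c>0$ such that, for $\beta\ge C_d$ and all sufficiently small $\alpha$,*
$$
\alpha^{-d/2-c/\beta}\ \le\ n^*(\alpha,\beta)\ \le\ \alpha^{-d/2-C_d/\beta}.
$$
*The same bounds hold with $(1,1/n)$-DP in place of $1$-DP.*

## 5 Discussion

The two samples contribute different things. The public sample cannot say where the manifold is, but it restricts the candidates enough that $\alpha^{-\eta}$ numbers identify a point. The private sample supplies those numbers at nearly the non-private cost.

These are results about sample and computational complexity. The exponent $C_d/\eta$ is large, the semidefinite program is not practical as stated, and we report no experiments. The constants $c$ and $C_d$ in Corollary 4.3 do not match, and the upper bound does not cover small $\beta$. We also assume a common latent law and a known noise level. The upper bound uses the noise model only in Step 1 of Appendix B, so any other corruption model that yields the same two estimates can be substituted there.

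# Supplementary Appendix

Throughout, $\alpha$ is sufficiently small. Running times are counted in real arithmetic.

## A Geometric and algebraic lemmas

We use three standard facts.

- **(G1)** A closed submanifold has reach at least $\tau$ if and only if $\|\Pi_x^\perp(x'-x)\|\le\|x'-x\|^2/(2\tau)$ for all of its points $x,x'$ (Federer, 1959, Theorem 4.18).
- **(G2)** For $v\in T_x\mathcal M$ with $\|v\|\le\tau/4$, the point $\exp_x(v)\in\mathcal M$ is within $\|v\|^2/\tau$ of $x+v$ (Aamari and Levrard, 2019, Lemma 1).
- **(G3)** For $x\in\mathcal M$ and $t\le1$, we have $ct^d\le P(B(x,t))\le Ct^d$. This follows from the density bounds and the local graph representation (Wu et al., 2026, Lemma B.3).

**Lemma A.1.** *Fix $\lambda\ge1$. Let $x\in\mathcal M$ and let $A\subset B(x,\lambda h)$ be finite. Suppose that every point of $A$ is within $\lambda h^2$ of $\mathcal M$, and that every point of $\mathcal M\cap B(x,8h)$ is within $h$ of $A$. Then, for small $h$ and with constants depending also on $\lambda$:*

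*(a) $\|\mathrm{Proj}(z;A)-x\|\le C(h^2+h\|z-x\|)$ whenever $z-x\perp T_x\mathcal M$.*

*(b) Every point of $E(A)\cap B(x,3h)$ is within $Ch^2$ of $\mathcal M$.*

*Proof.* Let $A'$ be the separated subset, with mean $\bar a$, covariance $\Sigma$ and top-$d$ projector $\widehat\Pi$. By (G3), $|A'|\le C$. By (G1), $\|\Pi_x^\perp(a-x)\|\le Ch^2$ for $a\in A$, and hence also for $\bar a$. Therefore $\|\Sigma-\Pi_x\Sigma\Pi_x\|\le Ch^3$.

For a unit tangent vector $v$, choose $a_\pm\in A'$ within $2h$ of $\exp_x(\pm4hv)$. By (G2), $\langle a_+-a_-,v\rangle\ge3h$, so $v^\top\Sigma v\ge ch^2$. The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi_x\|\le Ch$. Part (a) now follows from
$$\mathrm{Proj}(z;A)-x=\widehat\Pi(z-x)+(I-\widehat\Pi)(\bar a-x).$$
A point $p$ as in (b) equals $\bar a+\widehat\Pi(p-\bar a)$, so $\|\Pi_x^\perp(p-x)\|\le Ch^2$. Apply (G2) to $\Pi_x(p-x)$. ∎

**Lemma A.2.** *Let $r$ be even, $L(1)=1$ and $M(L)\succeq0$. Let $p,p'$ be affine vector-valued functions of $\xi$, and put $X=\|p\|^2$ and $Y=\|p'\|^2$.*

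*(a) $L(F(X,Y))\ge0$ for every binary form $F$ of degree $r$ that is nonnegative on $\mathbb R^2$.*

*(b) If $p,p'$ have the same dimension, then $L\|p+p'\|^{2r}\le4^r(LX^r+LY^r)$.*

*(c) $\|Lp\|^{2r}\le LX^r$.*

*Proof.* The functional $L$ is nonnegative on squares of polynomials of degree at most $r$. A nonnegative binary form is a sum of two squares of forms, which proves (a).

For (b), note that $2X+2Y=\|p+p'\|^2+\|p-p'\|^2$. By the binomial theorem, $(2X+2Y)^r-\|p+p'\|^{2r}$ is a sum of squares. Now apply (a) to $2^r(X^r+Y^r)-(X+Y)^r$.

For (c), Cauchy–Schwarz gives $\|Lp\|^2\le t_0:=LX$. The polynomial $t^r-t_0^r-rt_0^{r-1}(t-t_0)$ is nonnegative on $\mathbb R$, so it is a sum of squares. Substitute $t=X$ and apply $L$. ∎

**Lemma A.3.** *Let $r=2q$, and let $G\in\mathbb R^{k'\times k}$ have i.i.d. $N(0,1/k')$ entries, with $k'$ large in terms of $r$. There are a deterministic binary form $W$ of degree $q$ and a tensor $Z=Z(G)\in(\mathbb R^k)^{\otimes r}$ such that:*

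*(a) $W(\|Gy\|^2,\|y\|^2)=\langle Z,y^{\otimes r}\rangle$ for all $y$.*

*(b) $\mathbb E\langle Z,v\rangle^2\le C_r(k')^{-q}\|v\|^2$ for every tensor $v$.*

*(c) $Y^r\le C_r(X^r+W(X,Y)^2)$ and $X^r\le C_r(Y^r+W(X,Y)^2)$ on $\mathbb R^2$.*

*Proof.* Let $f$ be the monic orthogonal polynomial of degree $q$ for the law of $\chi^2_{k'}/k'$. The classical formulas for Laguerre polynomials give
$$
f(t)=\sum_{j=0}^q(-1)^{q-j}\binom qj t^j\prod_{l=j}^{q-1}\Big(1+\frac{2l}{k'}\Big),\qquad \mathbb Ef^2=q!\Big(\frac2{k'}\Big)^q\prod_{l=0}^{q-1}\Big(1+\frac{2l}{k'}\Big).
$$
Put $W(X,Y)=Y^qf(X/Y)$. The left side of (a) is a homogeneous polynomial of degree $r$ in $y$. Let $Z$ be its symmetric coefficient tensor.

Consider the polynomial $g\mapsto f(\|g\|^2/k')$ under $N(0,I_{k'})$. It has degree $r$ and is radial. It is orthogonal to every polynomial of lower degree, because the rotational average of such a polynomial has degree less than $q$ in $\|g\|^2$. It is therefore a combination of Hermite polynomials of total degree exactly $r$. Mehler's formula yields
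$$\mathbb E\langle Z,y^{\otimes r}\rangle\langle Z,y'^{\otimes r}\rangle=\mathbb Ef^2\cdot\langle y,y'\rangle^r .$$
The tensors $y^{\otimes r}$ span the symmetric tensors, so (b) follows.

As $k'\to\infty$, the coefficients of $W$ converge to those of $(X-Y)^q$. Both $X^r+(X-Y)^r$ and $Y^r+(X-Y)^r$ are positive on the unit circle. Compactness and homogeneity give (c). ∎

## B Proof of Theorem 2.1

By (1), $\mathcal S$ has a $t$-net with at most $Ct^{-d}$ points. Inequality (3) follows by applying $\mathbb P(\chi_k^2>4k)\le e^{-k/2}$ to each factor of $\Phi$.

*Step 1. Public estimates.* Let $\Sigma=\mathbb E\,xx^\top$, and let $\widehat\Sigma$ be the average of $z_jz_j^\top-\nu^2I$ over the first half. Every unit-vector marginal of $z_j$ is sub-Gaussian with norm at most $C(1+\nu)$. Bernstein's inequality on a net of the sphere (as in Vershynin, 2018, Theorem 4.6.1) gives, with probability at least $1-\alpha^2$,
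$$\|\widehat\Sigma-\Sigma\|\le C(1+\nu)^2\sqrt{\frac{(D\vee k_0)+\log(1/\alpha)}{m}}\le\frac{\alpha^{2d+4}}{2k_0}.$$
An $\alpha^{d+2}$-net of $\mathcal S$ spans at most $C\alpha^{-d(d+2)}\le k_0$ dimensions. Comparing the range of $U$ with a $k_0$-dimensional space containing this net gives
$$\mathbb E\|x-UU^\top x\|^2\le\alpha^{2d+4}+2k_0\|\widehat\Sigma-\Sigma\|\le2\alpha^{2d+4}.$$
If some point of $\mathcal S$ were farther than $\alpha$ from the range of $U$, then by (1) the left side would be at least $c_0(\alpha/2)^{d+2}$. Hence
$$
\sup_{x\in\mathcal S}\|x-UU^\top x\|\le\alpha.\tag{4}
$$

Condition on $U$, and let $Q$ be the law of $U^\top x$. Its support $\mathcal S'$ lies in the unit ball, and $Q$ satisfies (1). Write $M_Q=\mathbb E_Q\psi\psi^\top$.

Since $\mathbb E\,\nu^n\mathrm{He}_n(t/\nu+g)=t^n$ for $g\sim N(0,1)$, the matrix $\widehat M$ is unbiased for $M_Q$. Each of its $(k_0+1)^{2r}$ entries has variance at most $C(1+\nu)^{4r}/m$. Markov's inequality gives, with probability at least $1-\alpha^2$,
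$$
\|\widehat M-M_Q\|\le\zeta,\tag{5}
$$
provided $m\ge C\alpha^{-(2p_1r+4r+4sp_2+2)}$. This exponent is at most $C_d/\eta$. From now on, fix a public sample for which (4) and (5) hold.

*Step 2. A small subspace of tensors.* Put $\Gamma_i=G_i\cdots G_1$ and $\Gamma_0=I$. Since $\mathbb E\|\Gamma_i\|_F^2=k_0$, we have $\|\Gamma_i\|_F^2\le R:=\alpha^{-p_1-2}$ for all $i<T$, except with probability $T\alpha^2$.

Fix $i\in\{1,\dots,T\}$, and condition on $\Gamma_{i-1}$ satisfying this bound. Let $\rho=\alpha^{p_2}$, so that $\zeta=\rho^{2s}$, and let $\mathcal N\subset\mathcal S'$ be a $\rho$-net with $|\mathcal N|\le C\rho^{-d}$. Let $V\subset(\mathbb R^{k_{i-1}})^{\otimes r}$ be spanned by all products $v_1\otimes\dots\otimes v_r$ in which, for some $c,c'\in\mathcal N$, at least $r-s$ factors equal $\Gamma_{i-1}(c-c')$. Then
$$
\dim V\le|\mathcal N|^2\binom rs k_{i-1}^s\le C\alpha^{-2dp_2}k_i^{2s}.\tag{6}
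$$

Fix $\xi_0\in\mathcal S'$ and put $y=\Gamma_{i-1}(\xi-\xi_0)$. For $\xi\in\mathcal S'$, write $\xi-\xi_0=(c-c')+e$ with $c,c'\in\mathcal N$ and $\|e\|\le2\rho$, and expand $y^{\otimes r}$. The terms with at most $s$ factors $\Gamma_{i-1}e$ lie in $V$. Every other term has norm at most $(2\sqrt R)^r\rho^s$. Thus
$$\|\Pi_V^\perp y^{\otimes r}\|^2\le CR^r\zeta\qquad(\xi\in\mathcal S').$$

As a polynomial in $\xi$, we can write $\Pi_V^\perp y^{\otimes r}=N\psi(\xi)$ for a matrix $N$ with $\|N\|_F^2\le(2R)^r$. By (5), every $L\in\mathcal F$ has $M(L)\preceq\Lambda(M_Q+3\zeta I)$. Therefore
$$
L\|\Pi_V^\perp y^{\otimes r}\|^2=\operatorname{tr}\big(NM(L)N^\top\big)\le C\alpha^{-d}R^r\zeta.\tag{7}
$$

*Step 3. Norm preservation on $\mathcal F$.* Apply Lemma A.3 to $G_i$, which is independent of $V$. Here $q=4s$. By (6), $k_i\ge\alpha^{-\eta}$ and the choice of $s$,
$$\mathbb E\|\Pi_VZ\|^2\le C\alpha^{-2dp_2}k_i^{-2s}\le C\alpha^4,\qquad \mathbb E\|Z\|^2\le C\alpha^{-p_1r}.$$
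So, except with probability $2\alpha^2$, we have $\|\Pi_VZ\|^2\le C\alpha^2$ and $\|Z\|^2\le C\alpha^{-p_1r-2}$. This event does not depend on $L$ or $\xi_0$.

Write $e_i=L\|\Gamma_i(\xi-\xi_0)\|^{2r}$. The matrix $L(y^{\otimes r}(y^{\otimes r})^\top)$ is positive semidefinite and has trace $e_{i-1}$. Splitting $Z$ along $V$ and $V^\perp$ and using (7), we get
$$
L\langle Z,y^{\otimes r}\rangle^2\le2\|\Pi_VZ\|^2e_{i-1}+2\|Z\|^2L\|\Pi_V^\perp y^{\otimes r}\|^2\le C\alpha^2e_{i-1}+C\alpha^{2r}.
$$
For the last term, the exponent of $\alpha$ is $2sp_2-(2p_1+2)r-d-2=(d+4)r-d-2\ge2r$.

By Lemma A.2(a), we may apply $L$ to both inequalities of Lemma A.3(c), with $X=\|G_iy\|^2$ and $Y=\|y\|^2$. Absorbing the term $C\alpha^2e_{i-1}$ gives
$$e_{i-1}\le C(e_i+\alpha^{2r}),\qquad e_i\le C(e_{i-1}+\alpha^{2r}).$$
The number of stages $T$ is constant. Hence, for all $L\in\mathcal F$ and $\xi_0\in\mathcal S'$,
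$$
e_0\le C(e_T+\alpha^{2r}),\qquad e_T\le C(e_0+\alpha^{2r}).\tag{8}
$$
The total failure probability is at most $(3T+2)\alpha^2\le\alpha/4$.

*Step 4. Decoding.* Fix $x\in\mathcal S$ and $w$. Put $\xi_0=U^\top x$ and $t=\|w-\Phi x\|+\alpha$. Let $L_0$ be expectation under $Q$ conditioned on $B(\xi_0,\alpha)$. By (1), $M(L_0)\preceq\Lambda M_Q$, so $L_0\in\mathcal F$ by (5).

We have $L_0\|\xi-\xi_0\|^{2r}\le\alpha^{2r}$. The second bound in (8) and Lemma A.2(b) show that $L_0$ has objective value at most $Ct^{2r}$. The same is then true of $L_w$.

Lemma A.2(b) gives $L_w\|\Gamma(\xi-\xi_0)\|^{2r}\le Ct^{2r}$. The first bound in (8) gives $L_w\|\xi-\xi_0\|^{2r}\le Ct^{2r}$. By Lemma A.2(c), $\|L_w\xi-\xi_0\|\le Ct$. Together with (4), this proves (2).

*Step 5. Computation.* In the coordinates $L(\xi^{\mathbf n})$, $1\le|\mathbf n|\le2r$, the set $\mathcal F$ has polynomial dimension and, under (5), polynomial diameter. Mix $L_0$ with standard Gaussian expectation, giving the latter weight $c\zeta k_0^{-r}$. By (5), the upper constraint then has slack at least $\zeta/2$. By Hermite expansion, the lower constraint has inverse-polynomial slack on symmetric tensors, and every $M(L)$ vanishes on their orthogonal complement.

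So $\mathcal F$ contains a ball of inverse-polynomial radius, and the ellipsoid method solves the program in polynomial time. If (5) fails, we stop at the same time limit. ∎

## C Proof of Theorem 3.1

*Step 1. Privacy and running time.* Fix the public sample and the Gaussian matrices. The $K+1$ histograms have joint $\ell_1$-sensitivity $2(K+1)$, so the anchors are $\varepsilon/2$-DP.

Given the anchors, replacing a record changes one block estimate for at most $2J$ anchors. It therefore affects at most $2JK$ medians, and changes each of their scores by at most one. Each of these draws is $\varepsilon/(4JK)$-DP. Composition gives $\varepsilon$-DP.

Empty cubes need not be listed. The number that pass the threshold is binomial, with mean below one by Step 2, and their positions are uniform (Cormode et al., 2012). All other operations take polynomial time.

*Step 2. Anchors.* After surplus records are discarded, $n$ is polynomial in $1/\alpha$ and $nh^d\varepsilon\ge cK^{3d+4}$. Also $K^3\le1/h$. A union of polynomially many events of probability $Ce^{-cK}$ has probability $o(\alpha)$. We exclude such events as they arise, and we assume (2) for both decoders. The total failure probability is at most $\alpha/2+o(\alpha)$.

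There are at most $(K+1)(2K^2/h+2)^K\le e^{K^2/16}$ cubes. Each Laplace variable exceeds $K^3/\varepsilon$ in absolute value with probability at most $e^{-K^2/8}$. So every selected cube is nonempty, and every cube holding at least $3K^3/\varepsilon$ sketches is selected.

A selected cube contains some $\Phi y_i$. By (3), its centre is within $\sqrt K\ell+C\sigma=o(h)$ of $\Phi x_i$. By (2), the decoded centre is within $o(h)$ of $\mathcal M$.

Conversely, put $h_1=h/K^3\ge\sigma$, and let $x$ belong to a fixed $h_1$-net of $\mathcal M$. By (G3) and Chernoff's bound, at least $cnh_1^d\ge3K^3/\varepsilon$ latent points lie in $B(x,h_1)$. By (3), the sketches of the corresponding records lie within $Ch_1<\ell/(2K+2)$ of $\Phi x$, and $\|\Phi x\|\le K$.

Each coordinate of $\Phi x$ is closer than $\ell/(2K+2)$ to a cell boundary in at most one grid. There are $K$ coordinates and $K+1$ grids, so some grid places $\Phi x$ and all these sketches in one cube. That cube is selected, and its centre decodes to within $o(h)$ of $x$.

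After thinning, every point of $\mathcal M$ is within $3h/4$ of an anchor. The projections of the anchors onto $\mathcal M$ are $h/3$-separated. By (G3), the number of anchors in any ball of radius $10h$ is bounded by a constant. Take $J$ to be this constant, so that no assignment is truncated.

*Step 3. Refinement.* Each block has at least $Kh^{-d}$ records. By (G3) and a union bound over an $h/4$-net, the latent points of every block are $h/2$-dense in $\mathcal M$. For an anchor $c$, Lemma A.1 therefore applies to $A_{c,b}$ at $x=\pi_{\mathcal M}(c)$, with $\lambda=11$. It gives $\|\hat x_{c,b}-x\|\le C\alpha$.

These vectors are independent of the Gaussian factors of $\Phi'$. By (3), $\|\Phi'(\hat x_{c,b}-x)\|\le C\alpha$ and $\|\Phi'\hat x_{c,b}\|\le K$.

Consider one coordinate $l$. The largest score is at least $B/2$, and the grid has polynomially many points. So the selected value $t$ has $u(t)\ge B/4$, except with probability $\mathrm{poly}(1/\alpha)e^{-K/(32J)}$. At least $B/4$ of the values $v_b$ are then at least as far from $(\Phi'x)_l$ as $t$ is. Summing over coordinates,
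$$
\|w_c-\Phi'x\|^2\le\frac8B\sum_b\|\Phi'(\hat x_{c,b}-x)\|^2+\frac{8\alpha^2}{K}\le C\alpha^2 .
$$
By (2), $\|\mathrm{Dec}'(w_c)-x\|\le C\alpha$. Thus every point of $\widehat A$ is within $C\alpha$ of $\mathcal M$, and every point of $\mathcal M$ is within $h$ of $\widehat A$.

*Step 4. Denoising and reconstruction.* Let $\operatorname{dist}(z,\mathcal M)\le\tau/2$. Since $z-z^\star$ is normal to $\mathcal M$, (G1) gives
$$
\tfrac12\|x-z^\star\|^2\le\|z-x\|^2-\|z-z^\star\|^2\le\tfrac32\|x-z^\star\|^2\qquad(x\in\mathcal M).
$$
These inequalities hold for points of $\widehat A$ up to an additive $C\alpha$. Comparing $a(z)$ with a point of $\widehat A$ within $h$ of $z^\star$ gives $\|a(z)-z^\star\|\le C_1h$ for a constant $C_1$.

Take $\kappa=C_1+10$. Then $\widehat A_{a(z)}$ contains $\widehat A\cap B(z^\star,9h)$, and Lemma A.1(a) gives the bound on $\hat\pi(z)$.

For $x\in\mathcal M$, the point $\hat\pi(x)$ is within $C\alpha$ of $x$ and within $2h$ of $a(x)$, so it lies in $\widehat{\mathcal M}$. Conversely, Lemma A.1(b) at $\pi_{\mathcal M}(a)$ shows that every point of $E(\widehat A_a)\cap B(a,2h)$ is within $C\alpha$ of $\mathcal M$. ∎

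## D Proofs of the lower bounds

### D.1 A family of manifolds

Fix a smooth closed hypersurface $\mathcal M_0\subset B(0,1/2)\subset\mathbb R^{d+1}$ with $\mathcal M_0\cap[-r_0,r_0]^{d+1}=[-r_0,r_0]^d\times\{0\}$. Let $P_0$ be its uniform law. We identify the flat piece with $[-r_0,r_0]^d$.

Let $K\le D-d-1$. Call a smooth map $F:\mathbb R^d\to\mathbb R^K$ *admissible* if it is supported in $[-r_0/2,r_0/2]^d$ and its derivatives of orders $0,1,2$ have operator norm at most a small constant $c_d$. A cutoff in the last coordinate extends $F$ to $\mathbb R^{d+1}$, with these norms at most $1/2$. Let $\mathcal M_F=\{(x,F(x)):x\in\mathcal M_0\}$, padded with zeros to lie in $\mathbb R^D$.

For $x,x'\in\mathcal M_0$, let $t$ be the part of $x'-x$ tangent to $\mathcal M_0$ at $x$. The corresponding chord of $\mathcal M_F$ differs from the tangent vector $(t,\mathrm DF(x)t)$ by at most $C_d\|x'-x\|^2$. By (G1), the reach of $\mathcal M_F$ is bounded below in terms of $d$. The graph map has Jacobian in $[1,2^{d/2}]$. So the image of $(1+\varrho)P_0$ on $\mathcal M_F$ belongs to $\mathcal P_D$ whenever $|\varrho|\le1/2$ and $\int\varrho\,dP_0=0$.

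Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. In this appendix $h=C_*\sqrt\alpha$, where $C_*\ge4$ is a large constant depending only on $d$.

### D.2 Proof of Theorem 4.1

Put
$$q=\lceil8\beta\rceil,\qquad K=\lfloor\alpha^{-1/(32q)}\rfloor-1,\qquad W=\lfloor K^{1/5}\rfloor,\qquad \lambda=100\alpha .$$
Then $K\le D-d-1$ and $K^{1/11}\ge\alpha^{-1/(4000\beta)}$. We assume $n\le\alpha^{-d/2}K^{1/11}$ and derive a contradiction.

*Step 1. A random bump.* Choose a smooth function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{w\in\mathbb Z}\chi(t-w)^2=1$. Draw independent vectors $\theta\sim N(0,\lambda^2I_K/K)$ and $\gamma_w\sim N(0,I_K)$ for $|w|\le W+1$. With $\varsigma=\lambda/(W^2\sqrt K)$, define
$$
\Xi(t)=\sum_w\chi(t-w)\gamma_w,\qquad F_1(u)=\varphi(u/h)\big(\theta+\varsigma\,\Xi(Wu_1/h)\big).
$$
For $|t|\le W$, the vector $\Xi(t)$ is standard Gaussian. Its values at points at mutual distance at least $2$ are independent.

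Let $\mathcal E$ be the event that $\|\theta\|\le2\lambda$ and $\|\gamma_w\|\le2\sqrt K$ for all $w$. It has probability $1-o(1)$. On $\mathcal E$ we have $\|\varsigma\Xi\|\le\alpha$ and $\|\mathrm D^lF_1\|\le C_d\lambda h^{-l}$ for $l\le2$. So $F_1$ is admissible when $C_*$ is large.

*Step 2. Fixed bumps for interpolation.* List the vectors in $\{0,1,2,\dots\}^K$ with coordinate sum at most $q$ as $a_1,\dots,a_N$. Then $N\le(K+1)^q\le\alpha^{-1/32}$. Put $H=\alpha^{1/4}$ and $\omega=H/(4N)$, so that $h/\omega\le C\alpha^{7/32}$. For $l\le N$ and $\mathbf i\in\{1,\dots,q+1\}^d$, let
$$
c_{l,\mathbf i}=H\mathbf i+2l\omega e_1,\qquad F_2(u)=\sum_{l,\mathbf i}\varphi\Big(\frac{u-c_{l,\mathbf i}}\omega\Big)\alpha a_l .
$$
The supports of these bumps have disjoint interiors and miss $[-h,h]^d$. Their second derivatives are at most $C\alpha/\omega^2=o(1)$. Hence $F=F_1+F_2$ is admissible on $\mathcal E$.

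On $\mathcal E$ we also have $\operatorname{dist}(0,\mathcal M_F)\le\sqrt\alpha$. Moreover, every point of $\mathcal M_F\cap B(0,2\sqrt\alpha)$ has its $\mathbb R^K$-component within $\alpha$ of $\theta$. A successful output therefore yields $\hat\theta$ with $\|\hat\theta-\theta\|\le2\alpha$.

*Step 3. Cancelling moments.* For $v\in\mathbb R^K$ put $v_0=q-\sum_{k\ge1}v_k$, and use the same convention for $a_l$. The polynomials
$$\mathcal L_l(v)=\prod_{k=0}^K\binom{v_k}{a_{lk}}$$
have degree $q$ and satisfy $\mathcal L_l(a_{l'})=\mathbb 1\{l=l'\}$. They form a Lagrange basis for the polynomials of degree at most $q$. For $\|v\|\le300$, we have $|\mathcal L_l(v)|\le CK^{q/2}$.

Let $\ell_{\mathbf i}$ be the tensor-product Lagrange polynomials of $\{1,\dots,q+1\}^d$. For every polynomial $p$ of degree at most $q$ and every $t\in[-\omega/2,\omega/2]^d$,
$$
p(u,v)=\sum_{l,\mathbf i}\mathcal L_l(v/\alpha)\,\ell_{\mathbf i}\Big(\frac{u-2l\omega e_1-t}{H}\Big)\,p(c_{l,\mathbf i}+t,\alpha a_l).\tag{9}
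$$
Define $\varrho$ on the tops of the fixed bumps by
$$
\varrho(c_{l,\mathbf i}+t)=\omega^{-d}\int_{[-h,h]^d}\big[\mathcal L_l(0)-\mathcal L_l(F_1(u)/\alpha)\big]\,\ell_{\mathbf i}\Big(\frac{u-2l\omega e_1-t}{H}\Big)\,du,
$$
and let $\varrho=0$ elsewhere. Averaging (9) over $t$ and integrating over $u$ gives
$$
\int p(u,F_2(u))\varrho(u)\,du=\int_{[-h,h]^d}\big[p(u,0)-p(u,F_1(u))\big]\,du.\tag{10}
$$
In particular $\int\varrho=0$. On $\mathcal E$, we have $|\varrho|\le CK^{q/2}(h/\omega)^d=o(1)$.

We now compare three laws:

- $P_F\in\mathcal P_D$, the image of $(1+\varrho)P_0$ on $\mathcal M_F$;
- $\bar P_F$, the image of $P_0$ on $\mathcal M_F$;
- $P_*$, the image of $P_0$ on $\mathcal M_{F_2}$, which is not random.

*Step 4. Replacing the two samples.* Work on $\mathcal E$. By (10), the signed measure $\Delta=P_F-P_*$ has vanishing moments up to degree $q$. It has total variation norm at most $2$ and is supported in $B(0,CH)$. Let $\phi_\nu$ be the noise density. The usual moment-matching calculation (see Wu and Yang, 2020) gives
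$$
\|\Delta*\phi_\nu\|_1^2\le\int\frac{(\Delta*\phi_\nu)^2}{\phi_\nu}=\iint e^{\langle x,x'\rangle/\nu^2}\,d\Delta(x)\,d\Delta(x')\le4\sum_{k>q}\frac{(CH/\nu)^{2k}}{k!}\le C\alpha^{(q+1)/4}.
$$
So the public samples generated by $P_F$ and $P_*$ differ in total variation by at most $Cm\alpha^{(q+1)/8}=o(1)$.

The support of $\varrho$ has volume at most $CN\omega^d$, and $nh^d\le C\alpha^{-1/32}$. Therefore
$$
n\chi^2(P_F\|\bar P_F)=n\int\varrho^2\,dP_0\le C\,nh^d\,K^qN\,(h/\omega)^d\le C\alpha^{1/8}.
$$
So the private samples generated by $P_F$ and $\bar P_F$ also differ by $o(1)$ in total variation.

Now draw $F$ from the prior of Step 1, without conditioning on $\mathcal E$. Run the mechanism on private data from $\bar P_F$ and public data generated by $P_*$. It returns $\|\hat\theta-\theta\|\le2\alpha$ with probability at least $3/4-o(1)$.

Let $S=\hat\theta/\|\hat\theta\|$, or any fixed unit vector if $\hat\theta=0$. On success $\langle S,\theta\rangle\ge\|\theta\|-4\alpha$, and always $\langle S,\theta\rangle\ge-\|\theta\|$. Since $\mathbb E\big|\|\theta\|-\lambda\big|=o(\lambda)$,
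$$
\mathbb E\langle S,\theta\rangle\ge\lambda/3.\tag{11}
$$

*Step 5. Fingerprinting.* We use the Gaussian form of the tracing argument (Bun et al., 2014; Cai et al., 2021). Condition on the public sample and on the base points in $\mathcal M_0$ of the private records. Both are independent of $F$.

Let $I$ index the base points $u_i$ that lie in $[-h,h]^d$. Then $\bar n:=\mathbb E|I|\le Cnh^d\le CK^{1/11}$. The probability that two of the numbers $Wu_{i1}/h$, $i\in I$, are closer than $2$ is at most $\bar n^2/W=o(1)$. This event contributes $o(\lambda)$ to (11).

Outside this event, the vectors $\xi_i=\Xi(Wu_{i1}/h)$, $i\in I$, are i.i.d. standard Gaussian and independent of $\theta$. Record $i\in I$ is a function of $v_i=\theta+\varsigma\xi_i$, and all other records are fixed. The Gaussian posterior mean satisfies
$$\frac K{\lambda^2}\,\mathbb E[\theta\mid v]=\frac1\varsigma\sum_{i\in I}\mathbb E[\xi_i\mid v].$$
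Since $S$ is conditionally independent of $\theta$ given $v$,
$$
\mathbb E\langle S,\theta\rangle=\frac{\lambda W^2}{\sqrt K}\sum_{i\in I}\mathbb E\langle S,\xi_i\rangle .
$$

Let $S'$ be the output when $v_i$ is replaced by $\theta$. It is independent of $\xi_i$, so $\langle S',\xi_i\rangle\sim N(0,1)$. Privacy gives
$$\mathbb P(\langle S,\xi_i\rangle>t)\le e\,\mathbb P(\langle S',\xi_i\rangle>t)+\delta .$$
Integrating over $0\le t\le2\sqrt K$ yields
$$\mathbb E\langle S,\xi_i\rangle\le\frac e{\sqrt{2\pi}}+2\delta\sqrt K+\mathbb E(\|\xi_i\|-2\sqrt K)_+\le2+2\delta\sqrt K .$$
Averaging over the base points,
$$
\mathbb E\langle S,\theta\rangle\le2\lambda W^2\bar n\,(K^{-1/2}+\delta)+o(\lambda).\tag{12}
$$
Here $W^2\bar nK^{-1/2}\le CK^{-1/110}$. Since $n\delta\le1$, we also have $W^2\bar n\delta\le CK^{2/5}h^d=o(1)$. So the right side of (12) is $o(\lambda)$, which contradicts (11). ∎

### D.3 Proof of Proposition 4.2

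Take $K=D-d-1$.

(i) Let $\Theta$ be a maximal $3\alpha$-separated subset of $B(0,6\alpha)\subset\mathbb R^K$, so that $|\Theta|\ge2^K$. Use the maps $F_\theta(u)=\varphi(u/h)\theta$, with base law $P_0$. A successful output identifies $\theta\in\Theta$.

Compare the joint law of all base points, the public sample and the output under $F_\theta$ and under $F=0$. The base points have the same law in both cases. Given them, the public sample contributes at most $C_dmh^d\alpha^2/\nu^2$ to the Kullback–Leibler divergence, on average. Given also the public sample, the two private datasets differ only at base points in $[-h,h]^d$. By group privacy, the output contributes at most $C_d\varepsilon nh^d$, on average.

The mutual information between a uniform $\theta\in\Theta$ and the output is therefore at most $C_dh^d(\varepsilon n+m\alpha^2/\nu^2)$. By Fano's inequality it is at least $(3K/4-1)\log2$. This proves (i).

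(ii) Repeat Appendix D.2 with this $K$, and with $F_2=0$ and $\varrho=0$. There is no public sample and $P_F=\bar P_F$, so no replacement is needed. All remaining error terms tend to zero as $K\to\infty$, uniformly in small $\alpha$. If $n\le\alpha^{-d/2}K^{1/11}$ and $\delta\le K^{-1/2}$, the first term in (12) is at most $C_d\lambda K^{-1/110}$. This contradicts (11) once $D\ge C_d$. ∎

### D.4 Proof of Corollary 4.3

Let $C_d$ and $C$ be the constants of Theorem 3.1. For $\beta\ge2C_d$, apply that theorem with $\eta=2C_d/\beta$ and with $\alpha/C$ in place of $\alpha$. For small $\alpha$, it needs at most $\lfloor D\alpha^{-\beta}\rfloor$ public records and at most $\alpha^{-d/2-3C_d/\beta}$ private records.

For the lower bound, take $D=\lfloor1/\alpha\rfloor$. Then $m\le\alpha^{-2\beta}$, so Theorem 4.1 applies with $2\beta$ in place of $\beta$ and gives $c=1/8000$. ∎
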